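# Error Rates and Optimal Block Size, up to Logarithms, for the Block Bootstrapped Empirical Process under Polynomial Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stationary sequence in $R^d$ with strong mixing coefficients $O(j^{-\nu})$, $\nu>1$. For every sample size $n$ and block size $b\le n$, we show that the worst-case expected bounded Lipschitz distance between the circular block bootstrap law of the empirical process and the Gaussian limit has order
$$b^{-\min(\nu-1,1)/2}+n^{-(\nu-1)/(2\nu+2)}+(b/n)^{1/2},$$
up to a power of the logarithm of this quantity. In particular, the bootstrap is valid in probability whenever $b\to\infty$ and $b/n\to0$. For $1<\nu\le3$, blocks of size $\sqrt n$ attain, up to logarithms, the minimax rate among all estimators of the limit law.

*Keywords:* Block size; Bootstrap; Empirical process; Minimax rate; Strong mixing.

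## 1. INTRODUCTION

The moving blocks bootstrap (MBB) of Künsch (1989) resamples stretches of $b$ consecutive observations from a stationary sample of size $n$. Its user needs to know which $b$ make the method valid and which make it most accurate. For the mean of a strongly mixing sequence, Radulović (1996) obtained validity with no restriction on the blocks beyond $b\to\infty$ and $b=o(n)$.

The results for the empirical process, which begin with Bühlmann (1994) and Naik-Nimbalkar and Rajarshi (1994), are more restrictive. Suppose that $\alpha_j=O(j^{-\nu})$. For real observations and $1<\nu<2$, Kim (1999), refining Radulović (1998), proved validity in probability for $b=O(n^\mu)$ with $\mu<1/[3(3-\nu)]$. The strongest result we know at these mixing rates is Theorem 2.2 of Peligrad (1998). It gives almost sure validity for real observations and $\nu>1$, with block sizes that are constant on dyadic ranges of $n$ and lie between $n^h$ and $n^{1/3-a}$ for some $h,a>0$.

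Block sizes up to $n^{1/2-a}$ have been treated in $R^d$ under faster mixing. Bühlmann (1994) assumes $\sum j^{8d+7}\alpha_j^{1/2}<\infty$, and the multiplier version of Bücher and Kojadinovic (2016) assumes $\nu>3+3d/2$. None of these theorems gives a rate. Rates are known for particular statistics, such as quantiles when $\nu>5$ (Kuffner, Lee and Young (2017)) and maxima of sample means (Zhang and Cheng (2014)). Kim (1999) notes that the optimal block size is unknown for $1<\nu<2$.

In this paper we determine, up to logarithms, the worst-case size of the distance that Kim's theorem shows to vanish. We do so for all $\nu>1$, all $d$ and all $1\le b\le n$. This removes the polynomial restrictions on $b$ for validity in probability and identifies the optimal block sizes for this distance. When $1<\nu<2$, they all lie outside the ranges of Kim and Peligrad. Our proof combines a martingale decomposition of the blocks with the embedding method of Eldan, Mikulincer and Zhai (2020).

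## 2. PRELIMINARIES AND RESULTS

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over $E\in\mathcal A$, $F\in\mathcal B$. Fix $d\ge1$, $\nu>1$ and $A\ge1$. Let $\mathcal M$ be the class of strictly stationary sequences $\{X_i\}_{i\in Z}$ in $R^d$ with
$$\alpha_j:=\alpha\big(\sigma(X_i,i\le0),\sigma(X_i,i\ge j)\big)\le Aj^{-\nu},\qquad j\ge1.\tag{2.1}$$
The marginal law, also written $P$, is arbitrary.

We use the circular MBB, as Kim (1999) does. Let $1\le b\le n$ and $k=[n/b]$, so that $n/2\le kb\le n$. The $i$th block is $X_i,\dots,X_{i+b-1}$, with indices read modulo $n$. The bootstrap sample joins blocks $I_1,\dots,I_k$, where the $I_l$ are independent and uniform on $\{1,\dots,n\}$. With $P_n$ and $P_n^*$ the empirical measures of the two samples, put
$$Z_n^*(f)=\sqrt{kb}\,(P_n^*-P_n)(f).\tag{2.2}$$
The symbols $E^*$, $Var^*$ and $\mathcal L^*$ refer to the conditional law given the data.

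We identify sets with their indicators and write $Z_n^*(t)$ when $f(x)=1_{x\le t}$. Thus $Z_n^*$ is an element of $l^\infty(R^d)$. Let $G$ be the tight centered Gaussian element of this space with
$$Cov(G(s),G(t))=\sum_{j\in Z}Cov(1_{X_0\le s},1_{X_j\le t}).\tag{2.3}$$
It is the weak limit of $\sqrt n(P_n-P)$; see Rio (2000) and Bücher (2015). The bootstrap error is
$$\Delta_{n,b}=d_{BL}[\mathcal L^*(Z_n^*),\mathcal L(G)]=\sup_h|E^*h(Z_n^*)-Eh(G)|,\tag{2.4}$$
where $h$ ranges over the 1-Lipschitz maps from $l^\infty(R^d)$ to $[-1,1]$. It is measurable, since approximating $\mathcal L(G)$ by finitely supported laws expresses it as a limit of values of finite linear programs with measurable data. Validity in probability means that $\Delta_{n,b}\to0$ in probability.

Set
$$\kappa=\min(\nu-1,1),\qquad \gamma=\frac{\nu-1}{2(\nu+1)},\qquad r_{n,b}=b^{-\kappa/2}+n^{-\gamma}+(b/n)^{1/2}.$$

**Theorem 2.1.** *There is $C=C(d,\nu,A)$ such that, for every sequence in $\mathcal M$ and all $1\le b\le n$,*
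$$E\Delta_{n,b}\le C\,r_{n,b}\,\ln^{d+4}(e+1/r_{n,b}).$$

**Theorem 2.2.** *There is $c=c(\nu)>0$ with the following properties.*

*(a) One fixed sequence in $\mathcal M$, with continuous marginal distribution function, satisfies $E\Delta_{n,b}\ge c\,r_{n,b}$ for all $1\le b\le n$.*

*(b) For every $n$ and every estimator $\hat\mu_n=\hat\mu_n(X_1,\dots,X_n)$ of $\mathcal L(G)$,*
$$\sup_{\mathcal M}E\,d_{BL}[\hat\mu_n,\mathcal L(G)]\ge c\,n^{-\gamma},$$
*where the expectation is outer if necessary.*

Comparing the three terms of $r_{n,b}$, and using $\Delta_{n,b}\le2$ for (i), we obtain the following.

**Corollary 2.1.** *(i) The MBB is valid in probability for every sequence in $\mathcal M$ if and only if $b_n\to\infty$ and $b_n/n\to0$.*

*(ii) Let $1<\nu\le3$ and $b\asymp n^\mu$. The MBB attains the minimax rate $n^{-\gamma}$ over $\mathcal M$, up to logarithms, if and only if*
$$\frac{\max(1,\nu-1)}{\nu+1}\le\mu\le\frac2{\nu+1}.\tag{2.5}$$
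*This range always contains $\mu=1/2$.*

*(iii) For $\nu\ge3$, the smallest worst-case error of the MBB is $n^{-1/4}$ up to logarithms, and $b\asymp\sqrt n$ attains it.*

For $1<\nu<2$, the lower end of (2.5) is $1/(\nu+1)>1/3$. Take $\nu=3/2$, for example. The block sizes allowed by Kim (1999) have worst-case error of order at least $n^{-1/18}$, and those allowed by Peligrad (1998) of order at least $n^{-1/12}$. Every $b$ between $n^{2/5}$ and $n^{4/5}$ gives the optimal $n^{-1/10}$, up to logarithms.

Kim (1999) observed that stronger dependence ought to call for longer blocks, although his sufficient condition moves the other way. He read this as a weakness of the MBB. By (2.5), the shortest optimal block does grow as $\nu$ decreases from 2 to 1. Theorem 2.2(b) shows that the remaining loss of accuracy is shared by every method.

These statements concern the worst case over $\mathcal M$ of the distance (2.4) to the Gaussian limit. Another criterion, such as the mean squared error of one variance estimate, may favor another block size. We do not address almost sure convergence, and we do not claim that the logarithmic power is sharp.

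## 3. PROOF OF THEOREMS

We represent a discretized empirical process as a sum of bounded Euclidean vectors. Lemmas 3.1 and 3.2 control such sums over one block. Lemmas 3.3–3.5 couple their bootstrap version with a Gaussian vector, and Lemma 3.6 handles the discretization.

Positive constants $C,c$ depend only on $d,\nu,A$ and may vary between occurrences. We write $r=r_{n,b}$ and $L=\ln(e+1/r)$. The Euclidean norm, which for matrices is the Hilbert–Schmidt norm, is $|\cdot|$. The operator norm is $\|\cdot\|$ and the semidefinite order is $\preceq$. In matrix expressions, a scalar denotes that multiple of the identity.

Let $V,W$ be bounded random vectors, measurable for $\mathcal A,\mathcal B$ respectively, and let $\alpha=\alpha(\mathcal A,\mathcal B)$. Dehling and Philipp (1982) proved that, with an absolute constant,
$$|E\langle V,W\rangle-\langle EV,EW\rangle|\le C\alpha\|V\|_\infty\|W\|_\infty.\tag{3.1}$$
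We also have, in any dimension,
$$E|E(W|\mathcal A)-EW|\le C\min\{\alpha\|W\|_\infty,\ (\alpha E|W|^2)^{1/2}\}.\tag{3.2}$$
The first bound is (3.1) with $V$ the direction of $E(W|\mathcal A)-EW$. For real $W$, the second follows in the same way from Davydov's inequality $|Cov(V,W)|\le C\alpha^{1/2}\|V\|_\infty\|W\|_2$. For vector $W$, apply the real case to $\langle g,W\rangle$ and average over a standard Gaussian vector $g$.

Throughout, $\phi:R^d\to R^N$ is measurable with $|\phi|\le1$, and
$$\xi_i=\phi(X_i)-P\phi,\qquad S_m=\sum_{i=1}^m\xi_i,\qquad\Gamma=\sum_{j\in Z}E\xi_0\xi_j^T.$$

**Lemma 3.1.** *For $m\ge1$,*
$$E|S_m|^2\le Cm,\qquad\|m^{-1}ES_mS_m^T-\Gamma\|\le Cm^{-\kappa}\ln(2m),\qquad E|S_m|^4\le Cm^{3-\kappa}.$$

**Proof of Lemma 3.1.** Put $\alpha_0=1$. By (3.1),
$$|E\xi_0\xi_j^T|=\sup_{|H|\le1}E\langle\xi_0,H\xi_j\rangle\le C\alpha_j,\qquad|E\langle\xi_0,\xi_j\rangle|\le C\alpha_j.$$
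This gives the first bound. It also bounds the second quantity by $C\sum_{j\ge1}\min(1,j/m)j^{-1-\kappa}$, which suffices.

Expand $|S_m|^4$ into products of two inner products. In each product, order the times as $i_1\le\dots\le i_4$, with successive gaps $g_1,g_2,g_3$ and largest gap $g$. If $g=g_1$ or $g=g_3$, the product is the inner product of the corresponding outer vector with a bounded function of the other three. Its expectation is then $O(\alpha_g)$.

Otherwise $g=g_2$. The product is either $\langle\xi_{i_1},\xi_{i_2}\rangle\langle\xi_{i_3},\xi_{i_4}\rangle$, or the inner product of $\xi_{i_1}\xi_{i_2}^T$ with $\xi_{i_3}\xi_{i_4}^T$ or its transpose. By (3.1) its expectation is $O(\alpha_g+\alpha_{g_1}\alpha_{g_3})$. Hence
$$E|S_m|^4\le Cm\sum_{g<m}(g+1)^2\alpha_g+Cm^2\le Cm^{3-\kappa}.\qquad\square$$

The next proof starts from a block decomposition familiar from Fuk–Nagaev inequalities for dependent sequences; see Rio (2000) and Dedecker and Merlevède (2008).

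**Lemma 3.2.** *(a) There is a constant $C_0$ such that, for all integers $m,q\ge1$,*
$$E\big[|S_m|^2\,1\{|S_m|>C_0(\sqrt m+q)\ln(2q)\}\big]\le Cmq^{1-\nu}.$$
*Suppose next that $\phi=(1_R)_R$, where $R$ runs over a partition into $N$ cells with $P(R)\le\delta\le1$. Then*

*(b) $E\max_RS_m(R)^2\le Cm\max(\delta,1/m)^{\kappa/6}$;*

*(c) $E\max_R mP_m(R)\le C\big(m^{1/(\nu+1)}\ln(2N)+m\delta\big)$.*

**Proof of Lemma 3.2.** If $q>m$ and $C_0\ge3$, the event in (a) is empty. So let $q\le m$. Split $\{1,\dots,m\}$ into consecutive intervals $K_1,\dots,K_h$ of length $q$, the last possibly shorter. Then $h\le2m/q$. Put
$$\mathcal G_j=\sigma(X_i,i\le jq),\quad U_j=\sum_{i\in K_j}\xi_i,\quad V_j=E(U_j|\mathcal G_{j-2}),\quad D_j=U_j-V_j.$$
We have $|U_j|,|D_j|\le2q$, and the $D_j$ of each parity are martingale differences. For $i\le j$, (3.1) gives
$$|E\langle V_i,V_j\rangle|=|E\langle V_i,U_j\rangle|\le Cq^2\alpha_{(j-i+1)q}.$$
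Consequently, for any set $\mathcal J$ of indices,
$$E\Big|\sum_{j\in\mathcal J}V_j\Big|^2\le Cmq^{1-\nu}.\tag{3.3}$$

(a) Let $w_j=E(|U_j|^2|\mathcal G_{j-2})$. Lemma 3.1 gives $Ew_j\le C_1q$. On $\{w_j>2C_1q\}$ we have $w_j\le2(w_j-Ew_j)$, so (3.2) yields
$$Ew_j1\{w_j>2C_1q\}\le Cq^{2-\nu}.$$
Set $M=\sum_jD_j1\{w_j\le2C_1q\}$. Orthogonality within each parity and (3.3) show that $E|S_m-M|^2\le Cmq^{1-\nu}$.

By Pinelis (1994, Theorem 3.4), a Hilbert space martingale with increments bounded by $a$, and with conditional second moments summing to at most $v$, exceeds $y$ in norm with probability at most $2\exp\{-y^2/(2v+2ay/3)\}$. Applying this to each parity gives
$$P(|M|>y)\le C\exp\{-cy/(\sqrt m+q)\}.$$
Take $2y=C_0(\sqrt m+q)\ln(2q)$ with $C_0$ large. Since $(\sqrt m+q)^2\le4mq^2$, integration gives $E|M|^21\{|M|>y\}\le Cmq^{1-\nu}$. Now use
$$|S_m|^21\{|S_m|>2y\}\le4|M|^21\{|M|>y\}+4|S_m-M|^2.$$

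(b) Fix a parity class $\mathcal J$, and put $D=\sum_{\mathcal J}D_j$ and $V=\sum_{\mathcal J}V_j$. Let $T_j(R)\le q$ count the $i\in K_j$ with $X_i\in R$. Then
$$\sum_{\mathcal J}E(T_j(R)|\mathcal G_{j-2})\le mP(R)+|V(R)|,\tag{3.4}$$
and $E(D_j(R)^2|\mathcal G_{j-2})\le qE(T_j(R)|\mathcal G_{j-2})$. Burkholder's (1973) inequality states that
$$ED(R)^4\le CE\Big(\sum_{\mathcal J}E(D_j(R)^2|\mathcal G_{j-2})\Big)^2+C\sum_{\mathcal J}ED_j(R)^4.$$
Summing over $R$ and using (3.3) and (3.4), we get $\sum_RED(R)^4\le C(q^2m^2\delta+mq^3)$. With $\epsilon=\max(\delta,1/m)$, it follows that
$$m^{-1}E\max_RS_m(R)^2\le C(q^{1-\nu}+q^{3/2}\epsilon^{1/2}).$$
Take $q=[\epsilon^{-1/6}]$.

(c) Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives
$$E\exp\Big\{q^{-1}\sum_{\mathcal J}\big(T_j(R)-2E(T_j(R)|\mathcal G_{j-2})\big)\Big\}\le1.$$
Sum over $R$, and apply Jensen's inequality and (3.4). This gives
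$$E\max_R\sum_{\mathcal J}T_j(R)\le q\ln N+2m\delta+2E|V|.$$
For $q=\lceil m^{1/(\nu+1)}\rceil$, (3.3) gives $E|V|\le Cq$. $\square$

**Lemma 3.3.** *Let $W_1,\dots,W_m$ be $N\times N$ random matrices adapted to a filtration $\{\mathcal F_j\}$, with $0\preceq W_j\preceq\tau^2$. Put $Q=\sum W_j$ and $\bar Q=\sum E(W_j|\mathcal F_{j-1})$. Then*
$$\big(E\|Q^{1/2}-\bar Q^{1/2}\|^2\big)^{1/2}\le C\tau\ln(2N)\ln(2m).$$
*The same holds if $(Q,\bar Q)$ is an average of finitely many such pairs, each with its own filtration.*

**Proof of Lemma 3.3.** Assume $\tau=1$. We begin with the supermartingale argument of Tropp (2011). It rests on a consequence of Lieb's theorem: for a fixed symmetric $H$ and a bounded random symmetric $W$,
$$E\,\mathrm{tr}\,e^{H+W}\le\mathrm{tr}\exp(H+\ln Ee^W).$$
For $|\theta|\le1$ we have $e^{\theta W_j}\preceq1+(\theta+\theta^2)W_j$. Hence
$$\ln E(e^{\theta W_j}|\mathcal F_{j-1})\preceq(\theta+\theta^2)E(W_j|\mathcal F_{j-1}).$$
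Successive conditioning and the monotonicity of $\mathrm{tr}\exp$ give
$$E\,\mathrm{tr}\exp\{\theta(Q-\bar Q)-\theta^2\bar Q\}\le N.\tag{3.5}$$
Since $\mathrm{tr}\exp$ is convex, (3.5) also holds for averages of pairs.

For $s\ge1$, let $\eta_s$ be the maximum of 0 and the eigenvalues of the two exponents in (3.5) with $\theta=\pm1/s$. Then $Ee^{\eta_s}\le2N+1$, so $\|1+\eta_s\|_2\le C\ln(2N)$. With $\epsilon_s=(1+\eta_s)/s$,
$$\pm(Q-\bar Q)\preceq\bar Q/s+s\eta_s\preceq\epsilon_s(\bar Q+s^2).\tag{3.6}$$

The identity $\sqrt x=\frac2\pi\int_0^\infty x(x+s^2)^{-1}ds$ yields
$$Q^{1/2}-\bar Q^{1/2}=\frac2\pi\int_0^\infty H_s\,ds,\qquad H_s=s^2\big[(\bar Q+s^2)^{-1}-(Q+s^2)^{-1}\big].$$
We always have $\|H_s\|\le1$. For $s\ge1$ we also have $\|H_s\|\le2\epsilon_s$. This follows by inverting (3.6) if $\epsilon_s\le1/2$, and it is trivial otherwise. Finally, the resolvent identity gives $\|H_s\|\le m/s^2$. Use these three bounds on $(0,1)$, $(1,m)$ and $(m,\infty)$ respectively, and apply Minkowski's inequality. $\square$

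Let $\mathcal U$ be a nonempty finite subset of the unit ball of $R^N$, with cardinality $|\mathcal U|$. For laws $\mu,\mu'$, let $\mathcal W(\mu,\mu')$ be the infimum of $E\max_{u\in\mathcal U}|\langle u,V-V'\rangle|$ over couplings $V\sim\mu$, $V'\sim\mu'$. This is a pseudo metric. Using a common standard Gaussian vector gives
$$\mathcal W(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le\sqrt{2\ln(2|\mathcal U|)}\,\|\Sigma^{1/2}-\Sigma'^{1/2}\|.\tag{3.7}$$
For positive semidefinite matrices we also have (Bhatia (1997), Theorem X.1.1)
$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}.\tag{3.8}$$

The coupling in the next lemma, including the use of projections as diffusion coefficients, is due to Eldan, Mikulincer and Zhai (2020). They estimate its Euclidean error. We estimate it in $\mathcal W$ by Lemma 3.3.

**Lemma 3.4.** *Let $\zeta_1,\dots,\zeta_k$ be iid centered vectors in $R^N$ that take finitely many values, with $|\zeta_i|\le\tau$. If their sum has law $\mu$ and covariance $\Sigma$, then*
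$$\mathcal W(\mu,\mathcal N(0,\Sigma))\le C\tau\ln^{1/2}(2|\mathcal U|)\ln(2N)\ln^{3/2}(2k).$$

**Proof of Lemma 3.4.** Assume $\tau=1$. The centered laws on a finite set form a polytope whose extreme points have affinely independent supports. Write the law of $\zeta_1$ as a mixture of these extreme laws, and draw one of them at time 0. Its support spans a simplex containing 0.

Run Brownian motion from 0 in the affine hull of this simplex until it reaches a proper face. Continue within that face, and so on, until a vertex is reached, at time $\rho$ say. This gives a martingale $M_t=\int_0^t\Pi_s\,dB_s$ with $|M_t|\le1$. Here $\Pi_s$ is an orthogonal projection, nonzero exactly when $s<\rho$. A simplex carries only one centered law on its vertices, so $M_\infty$ has the law of $\zeta_1$.

By Itô's isometry,
$$E\Big(\int_t^\infty\mathrm{tr}\,\Pi_s\,ds\,\Big|\,\mathcal F_t\Big)\le1_{\rho>t}.$$
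As $\mathrm{tr}\,\Pi_s\ge1$ before $\rho$, repeated use of Markov's inequality gives $P(\rho>2j)\le2^{-j}$. Therefore $\int_{2j}^\infty E\,\mathrm{tr}\,\Pi_s\,ds\le2^{-j}$.

Take $k$ independent copies, and let $Q_t$ be the sum of their projections. The sum of the martingales has quadratic variation $Q_t\,dt$. On an extended space it therefore equals $\int Q_t^{1/2}d\tilde B_t$ for a Brownian motion $\tilde B$. We couple its terminal value with $\int_0^\infty(EQ_t)^{1/2}d\tilde B_t$, which has law $\mathcal N(0,\Sigma)$. Call the difference $D$, and put
$$v=\int_0^\infty\|Q_t^{1/2}-(EQ_t)^{1/2}\|^2dt.$$
For $t\le2j$, apply Lemma 3.3 to the $k$ independent projections. For $t>2j$, bound the integrand by $2\,\mathrm{tr}\,Q_t+2\,\mathrm{tr}\,EQ_t$. With $j=\lceil\log_2(2k)\rceil$, this gives
$$Ev\le Cj\ln^2(2N)\ln^2(2k)+4k2^{-j}\le C\ln^2(2N)\ln^3(2k).$$

Each $\langle u,D\rangle$ is the terminal value of a continuous martingale with quadratic variation at most $v$. The exponential supermartingales give, for $\lambda>0$,
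$$E\exp\{\lambda\max_u|\langle u,D\rangle|-\lambda^2v/2\}\le2|\mathcal U|.$$
Applying Jensen's inequality and optimizing over $\lambda$, we get $E\max_u|\langle u,D\rangle|\le(2\ln(2|\mathcal U|)Ev)^{1/2}$. $\square$

We now turn to the bootstrap. Let $Y_i$ be $b^{-1/2}$ times the sum of the $\xi_j$ over the $i$th block. Then
$$Z_n^*(\phi)=k^{-1/2}\sum_{l=1}^k(Y_{I_l}-\bar Y),\qquad\bar Y=\frac1n\sum_{i=1}^nY_i=\frac{\sqrt b}{n}S_n.\tag{3.9}$$
Each block consists of at most two ordinary stretches of the sample, so $E|Y_i|^2\le C$ for all $i$.

**Lemma 3.5.** *If $\ln(2N)+\ln(2|\mathcal U|)\le C_2L$, then, with $C$ depending also on $C_2$,*
$$E\,\mathcal W\big(\mathcal L^*(Z_n^*(\phi)),\mathcal N(0,\Gamma)\big)\le CrL^4.$$

**Proof of Lemma 3.5.** Put
$$q=\lceil r^{-2/(\nu-1)}\rceil,\qquad y=C_0(1+q/\sqrt b)\ln(2q),\qquad\tau=y/\sqrt k.$$
Then $q^{1-\nu}\le r^2$ and $\ln(2q)\le CL$. Since $r\ge n^{-\gamma}$, we have $q\le2n^{1/(\nu+1)}$, and so $\tau\le CL(k^{-1/2}+n^{-\gamma})$. Both $k^{-1/2}$ and $n^{-\gamma}$ are at most $\sqrt2\,r$, and $x\ln^a(e+1/x)$ is increasing up to a constant factor. As $k\le n$, it follows that
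$$\tau\ln^a(2k)\le CrL^{1+a},\qquad a\in\{1,3/2\}.\tag{3.10}$$

Let $Y_i'=Y_i1\{|Y_i|\le y\}$ for $i\le n-b+1$, and $Y_i'=0$ for the remaining blocks. Put $Y_i''=Y_i-Y_i'$ and $\bar Y'=n^{-1}\sum Y_i'$. Lemma 3.2(a) and (3.9) give
$$\frac1n\sum_{i=1}^nE|Y_i''|^2\le C(q^{1-\nu}+b/n)\le Cr^2,\qquad E|\bar Y'|^2\le Cr^2.\tag{3.11}$$
By conditional independence, replacing $Y_i,\bar Y$ by $Y_i',\bar Y'$ changes $Z_n^*(\phi)$ by at most $Cr$ in $L^2$.

The new summands are bounded by $2\tau$. By Lemma 3.4 and (3.10), the conditional law of their sum is within $CrL^4$ of $\mathcal N(0,\hat\Sigma)$ in $\mathcal W$, where
$$\hat\Sigma=Q-\bar Y'\bar Y'^T,\qquad Q=\frac1n\sum_{i\le n-b+1}Y_i'Y_i'^T.$$
In view of (3.7), it remains to show that $E\|\hat\Sigma^{1/2}-\Gamma^{1/2}\|\le CrL^3$. By (3.8) and (3.11), we may replace $\hat\Sigma$ here by $Q$.

Let $\mathcal H_j=\sigma(X_i,i\le j)$ and
$$\bar Q=\frac1n\sum_{i\le n-b+1}E(Y_i'Y_i'^T|\mathcal H_{i-b-1}).$$
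Sort the indices by their residue modulo $2b$. Within one class, $Y_i'$ is $\mathcal H_{i+b-1}$-measurable and its predecessor is $\mathcal H_{i-b-1}$-measurable. Thus $(Q,\bar Q)$ is an average of $2b$ pairs as in Lemma 3.3. Each pair has at most $k$ summands, namely the matrices $(2b/n)Y_i'Y_i'^T\preceq2\tau^2$. By (3.10),
$$E\|Q^{1/2}-\bar Q^{1/2}\|\le C\tau L\ln(2k)\le CrL^3.$$

Next apply (3.2) in the Hilbert–Schmidt norm. Lemma 3.1 and $\nu\ge1+\kappa$ give
$$E\|\bar Q-EQ\|\le C(\alpha_bE|Y_1|^4)^{1/2}\le C(b^{-1-\kappa}b^{1-\kappa})^{1/2}=Cb^{-\kappa}\le Cr^2.$$
Finally, $EQ=\frac{n-b+1}n(EY_1Y_1^T-EY_1''Y_1''^T)$. Lemmas 3.1 and 3.2(a) therefore give
$$\|EQ-\Gamma\|\le C\big(b/n+q^{1-\nu}+b^{-\kappa}\ln(2b)\big)\le Cr^2L.$$
By (3.8), $E\|\bar Q^{1/2}-\Gamma^{1/2}\|\le CrL^{1/2}$. $\square$

**Lemma 3.6.** *Let $j\ge1$ and $2^j\le2n$. For a partition into at most $2^{jd}$ cells $R$ with $P(R)\le2^{-j}$,*
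$$E\max_R|Z_n^*(R)|\le C\sqrt j\,2^{-j\kappa/48}.$$

**Proof of Lemma 3.6.** Take $\phi=(1_R)_R$ in (3.9). For any constants $a(R)$, conditional symmetrization and the maximal inequality for Rademacher sums give
$$E\max_R|Z_n^*(R)|\le C\sqrt j\,\Big(E\max_R\frac1k\sum_{l=1}^k\big(Y_{I_l}(R)+a(R)\big)^2\Big)^{1/2}.$$

If $b\ge2^{j/4}$, take $a=0$. The expectation on the right is at most $\max_iE\max_RY_i(R)^2$. The bound in Lemma 3.2(b) increases with $m$, so applying it to the two stretches of a block bounds this by $C2^{-j\kappa/24}$.

If $b<2^{j/4}$, take $a(R)=\sqrt b\,P(R)$. Then $(Y_i(R)+a(R))^2$ is at most the number of points of block $i$ in $R$. The expectation on the right is thus at most
$$bE\max_RP_n^*(R)\le b\Big(2^{-j}+\frac{E|S_n|}n+\frac{E|Z_n^*(\phi)|}{\sqrt{kb}}\Big)\le Cb(2^{-j}+n^{-1/2})\le C2^{-j/4}.\qquad\square$$

Both remaining proofs use the following fact (Bradley (2005), Theorem 5.1). If the $\sigma$-fields $\mathcal A_l\vee\mathcal B_l$, $l\ge1$, are independent, then
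$$\alpha\Big(\bigvee_l\mathcal A_l,\bigvee_l\mathcal B_l\Big)\le\sum_l\alpha(\mathcal A_l,\mathcal B_l).\tag{3.12}$$

**Proof of Theorem 2.1.** We may assume $n\ge2$.

*Reduction to uniform coordinates.* Let $F_l$ be the distribution function of the $l$th coordinate. Using iid uniform variables $V_{il}$ independent of the data, put
$$U_{il}=F_l(X_{il}-)+V_{il}\big(F_l(X_{il})-F_l(X_{il}-)\big).$$
These variables are uniform, and $\{U_i\}$ satisfies (2.1) by (3.12). Almost surely, for all $t$, $X_{il}\le t$ if and only if $U_{il}\le F_l(t)$. The processes for $X$ are therefore images of those for $U$ under a contraction of $l^\infty$ spaces. So we may assume that all coordinates are uniform and that $t\in[0,1]^d$.

If $|f|\le1$ and $P|f|\le\delta\le1$, then
$$\sum_j|Cov(f(X_0),f(X_j))|\le C\sum_{j\ge0}\min(\delta,\alpha_j)\le C\delta^{2\beta},\qquad\beta=\frac{\nu-1}{2\nu}.$$
Hence $E(G(s)-G(t))^2\le C|s-t|^{2\beta}$. By Dudley's entropy bound, $G$ has continuous paths and
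$$E\sup_{|s-t|_\infty\le2^{-J}}|G(s)-G(t)|\le C\sqrt{J+1}\,2^{-\beta J}.\tag{3.13}$$

Define $J_n$ by $n\le2^{J_n}<2n$. Put $c_1=\kappa/50$ and
$$J=\min\{J_n,\lceil c_1^{-1}\log_2(e+1/r)\rceil\}.$$
Then $J\le CL$, and either $J=J_n$ or $2^{-c_1J}\le r$. Since $\beta\ge\max(\gamma,c_1)$, the bound (3.13) is at most $CrL^{1/2}$ in both cases.

*The process on a grid.* For $\mathbf j=(j_1,\dots,j_d)$ with integers $j_l\ge0$, let $|\mathbf j|=\max j_l$. Let $\mathcal D_{\mathbf j}$ be the partition of $(0,1]^d$ into left-open dyadic boxes with sides $2^{-j_l}$. Its cells have probability at most $2^{-|\mathbf j|}$. Let $t^{(m)}$ be $t$ rounded down coordinatewise to multiples of $2^{-m}$. The binary expansions of the coordinates give a disjoint union
$$(0,t^{(m)}]=\bigcup_{|\mathbf j|\le m}R_{\mathbf j}(t),\tag{3.14}$$
where $R_{\mathbf j}(t)$ is empty or belongs to $\mathcal D_{\mathbf j}$, and does not depend on $m$.

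Let $\phi$ be $(J+1)^{-d/2}$ times the vector of indicators of all cells of all $\mathcal D_{\mathbf j}$ with $|\mathbf j|\le J$. Then $|\phi|\le1$ and $N\le2^{d(J+1)}$. By (3.14),
$$1_{(0,t^{(J)}]}=(J+1)^d\langle u_t,\phi\rangle\quad\text{with }|u_t|\le1.$$
There are at most $(2^J+1)^d$ vectors $u_t$. Lemma 3.5, with these as $\mathcal U$, gives conditional couplings of $Z_n^*$ and $G$ on the grid for which
$$E\max_t|Z_n^*(t^{(J)})-G(t^{(J)})|\le CrL^{d+4}.\tag{3.15}$$
Given (3.13) and (3.15), the theorem will follow from
$$E\sup_t|Z_n^*(t)-Z_n^*(t^{(J)})|\le CrL^{d+4}.\tag{3.16}$$

*Between grid points.* If $J<J_n$, then (3.14) and Lemma 3.6 give
$$E\sup_t|Z_n^*(t^{(J_n)})-Z_n^*(t^{(J)})|\le C\sum_{j>J}j^{d+1/2}2^{-j\kappa/48}\le C2^{-c_1J}\le Cr.$$
If $J=J_n$, the left side is zero.

Call $R$ a slab if it restricts one coordinate to a dyadic interval of length $2^{-J_n}$ and leaves the others free. The slabs form $d$ partitions, and $(0,t]\setminus(0,t^{(J_n)}]$ is covered by at most $d$ slabs. As $P_n^*$ and $P_n$ are positive measures,
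$$\sup_t|Z_n^*(t)-Z_n^*(t^{(J_n)})|\le d\max_R|Z_n^*(R)|+2d\sqrt n\max_RP_n(R),$$
with both maxima taken over slabs. By Lemma 3.2(c), the second term has mean at most $Cn^{-\gamma}\ln(2n)\le CrL$.

If $J<J_n$, the first term has mean at most $Cr$ by Lemma 3.6. If $J=J_n$, each $Z_n^*(R)$ is the increment of $Z_n^*$ between two adjacent grid points. Then (3.13) and (3.15) bound the mean of the first term by $CrL^{d+4}$. This establishes (3.16) and Theorem 2.1. $\square$

**Proof of Theorem 2.2.** We give the construction for $d=1$. For larger $d$, take all coordinates equal and evaluate the processes on the diagonal.

*The sequence.* Fix $0<a\le1/8$ and put $\pi_l=a2^{-l\nu}$ for $l\ge1$, so that $\sum_{m\ge l}\pi_m\le2\pi_l\le a$. Let $\{B_i^l\}_i$ be a stationary Markov chain on $\{0,1\}$. At each step it is redrawn from the Bernoulli$(\pi_l)$ law with probability $2^{-l}$, and otherwise it keeps its value. Then
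$$Cov(B_0^l,B_j^l)=\pi_l(1-\pi_l)(1-2^{-l})^j,\qquad j\ge0.\tag{3.17}$$
By the Markov property, this is also its mixing coefficient at lag $j\ge1$.

Let $e_i$ be iid fair bits and $V_i$ iid uniform on $(0,1)$. Take these two sequences and all the chains mutually independent. Let $K_i$ be the largest $l$ with $B_i^l=1$, or 0 if there is none. It is finite almost surely. Define
$$X_i=2e_i+e_{i+1}+\frac{K_i+V_i}{1+K_i+V_i}.$$
The marginal distribution is continuous, and $\alpha_1\le1/4$. For $j\ge2$, (3.12) gives
$$\alpha_j\le\sum_l\pi_l\exp(-j2^{-l})\le Caj^{-\nu}.$$
Choose $a=a(\nu)$ so small that $\alpha_j\le j^{-\nu}$. The sequence then belongs to $\mathcal M$.

Each of $1_{K_i\ge l}$, $e_{i+1}-e_i$ and $2e_i-1$ equals $f(X_i)$ for a step function $f=a_0+\sum a_p1_{(-\infty,t_p]}$ with $\sum_{p\ge1}|a_p|\le8$. Write $G(f)=\sum a_pG(t_p)$. For every 1-Lipschitz $h:R\to[-1,1]$,
$$8\Delta_{n,b}\ge|E^*h(Z_n^*(f))-Eh(G(f))|.\tag{3.18}$$
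Put $h_0(x)=\min(|x|,1)$. The Paley–Zygmund inequality gives
$$Eh_0(W)\ge c\min(\|W\|_2,1)\quad\text{whenever }\|W\|_4\le C\|W\|_2.\tag{3.19}$$

*The term $b^{-(\nu-1)/2}$.* Let $g_l(X_i)=1_{K_i\ge l}=1-\prod_{m\ge l}(1-B_i^m)$. The chains are independent and the covariances (3.17) are nonnegative. Hence
$$Cov(g_l(X_0),g_l(X_j))\ge Cov(B_0^l,B_j^l)\prod_{m>l}(1-\pi_m)^2\ge\tfrac12\pi_l(1-2^{-l})^j.$$
Thus $Var\,G(g_l)\ge2^{l-1}\pi_l$. Since $2^l\pi_l\le1$, there is an absolute $c_0\in(0,1)$ with
$$Eh_0(G(g_l))\ge c_0(2^l\pi_l)^{1/2}.\tag{3.20}$$
A squared block count is at most $b$ times that count, so $EZ_n^*(g_l)^2\le bPg_l\le2b\pi_l$. Take the least $l$ with $c_02^{l/2}\ge2\sqrt{2b}$. By (3.18) and (3.20),
$$8E\Delta_{n,b}\ge\tfrac12c_0(2^l\pi_l)^{1/2}\ge cb^{-(\nu-1)/2}.$$

*The term $n^{-\gamma}$, and part (b).* Now take the least $l\ge1$ with $2^{l(\nu+1)}\ge n$. The right side of (3.20) is then at least $cn^{-\gamma}$. The event $\Omega_0=\{K_i<l\text{ for }1\le i\le n\}$ satisfies
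$$P(\Omega_0^c)\le\sum_{m\ge l}\pi_m(1+n2^{-m})\le3a<1/2.$$
On $\Omega_0$ we have $Z_n^*(g_l)=0$. Hence $E\Delta_{n,b}\ge cn^{-\gamma}$.

Construct $\{X_i'\}\in\mathcal M$ from the same variables, using only the chains with $m<l$. Its Gaussian limit $G'$ has $G'(g_l)=0$, so $d_{BL}[\mathcal L(G),\mathcal L(G')]\ge cn^{-\gamma}$. On $\Omega_0$ the two samples coincide. There, by the triangle inequality, the two losses of any estimator add up to at least $cn^{-\gamma}$. This proves (b).

*The term $b^{-1/2}$.* Suppose that $b\le n/2$, and take $f(X_i)=e_{i+1}-e_i$. Then $G(f)=0$. The block sums $T_i$ of $f$ telescope, so $|T_i|\le2$ for all $i$ and $ET_i^2=1/2$ for $i\le n-b+1$. Their average is $(b/n)(e_{n+1}-e_1)$. Therefore $E\,Var^*(T_{I_1})\ge1/4-1/8$, and
$$EZ_n^*(f)^2\ge\frac1{8b},\qquad EZ_n^*(f)^4\le\frac C{b^2}.$$
By (3.18) and (3.19), $E\Delta_{n,b}\ge cb^{-1/2}$. If $b>n/2$, then $b^{-1/2}\le\sqrt{2b/n}$, and the next step applies.

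*The term $(b/n)^{1/2}$.* For $b=1$ this term is at most $n^{-\gamma}$, so let $b\ge2$. Take $f(X_i)=\varepsilon_i=2e_i-1$, for which $G(f)$ is standard normal. If $o_{ij}$ is the number of blocks containing both $i$ and $j$, then
$$\hat\sigma^2:=Var^*Z_n^*(f)=\frac1n\sum_{i,j=1}^n\Big(\frac{o_{ij}}b-\frac bn\Big)\varepsilon_i\varepsilon_j,\qquad E\hat\sigma^2=1-\frac bn.$$

If $b\ge n/4$, then $\|\hat\sigma^2-1\|_2\ge1/4$. If $b<n/4$, there are at least $nb/6$ pairs with $0<j-i\le b/2$. For each of them, the coefficient of $\varepsilon_i\varepsilon_j$ is at least $1/(2n)$. In both cases $\|\hat\sigma^2-1\|_2\ge c\sqrt{b/n}$. A polynomial $W$ of degree two in independent signs satisfies $\|W\|_4\le3\|W\|_2$ (Bonami (1970)). So (3.19) gives
$$Eh_0(\hat\sigma^2-1)\ge c\sqrt{b/n}.$$

Let $0<\theta\le1$. Comparing the $k$ factors of the characteristic function of (3.9) with Gaussian ones gives
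$$E\big|E^*\cos(\theta Z_n^*(f))-e^{-\theta^2\hat\sigma^2/2}\big|\le C\theta^3k^{-1/2}E|Y_{I_1}-\bar Y|^3\le C\theta^3\sqrt{b/n},$$
where the last step is Khintchine's inequality. Also, $|e^{-\theta^2x/2}-e^{-\theta^2/2}|\ge c\theta^2h_0(x-1)$ for $x\ge0$. Hence (3.18) with $h(x)=\cos\theta x$ yields
$$8E\Delta_{n,b}\ge(c\theta^2-C\theta^3)\sqrt{b/n}.$$
A small fixed $\theta$ makes the bracket positive.

Since $b^{-\kappa/2}=\max(b^{-(\nu-1)/2},b^{-1/2})$, the four bounds together prove (a). $\square$
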